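# Band-limited processes on spatial graphs and the sampling theorem for trees

Claude

*Autonomous unpublished manuscript*

**Abstract.** The paper introduces band-limited processes on metric graphs with bounded degrees, edge lengths bounded above and below, and a cyclic order of the edges at each vertex. Every branch is required to have a spectrum gap on one side only. On all such graphs, including compact graphs and graphs with loops, these processes are determined by any arc, are stably recoverable from sufficiently dense separated samples, and become dense in $L_2$ as the band grows. For infinite trees and bands above a threshold set by the branching, we find the Nyquist density, which branching lowers, and describe all separated sets that give stable sampling without redundancy. Such sets exist for all sufficiently wide bands if and only if a Riemann surface associated with the tree is the plane and the tree is Ahlfors regular in it.

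## 1 Introduction

A signal has a graph as its time domain when one history admits several continuations. Dokuchaev [8, 9] proposed to describe such a signal by its traces on branches that are copies of the real line, with a spectrum gap for each trace. For a class of finite topologies, he showed that these processes are dense and are determined by one branch, and by equidistant samples of that branch if it is band-limited. These are uniqueness statements; they do not bound a process by its samples. The case of compact graphs was left open in [8].

The difficulty is already visible in the basic model of [8].

- A tracked object releases a decoy at time zero, so the time domain consists of one past and two futures. If both scenarios are band-limited, they coincide. One can instead define band-limited signals through the Kirchhoff Laplacian, but then extrapolation is lost: a signal that vanishes on the past and equals $\pm\varphi$ on the two futures, with $\varphi$ odd and band-limited, is of this kind.

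We resolve this by separating the two halves of the band limitation. Each edge is passed twice by the branches, in opposite directions, and each branch has only the gap $(-\infty,-\Omega)$. On the line this gives the Paley–Wiener space. On a graph it gives a space that has both unique extrapolation and stable sampling (Theorem 1).

For infinite trees we then answer the main questions of sampling theory, once the band is wide enough. The Nyquist density is $\Omega/\pi$ minus $(k-2)/4$ samples for each vertex of degree $k$ (Theorem 2). Stable sampling without redundancy is characterized by a Muckenhoupt condition (Theorem 3). Whether it is possible at all is decided by the conformal shape of the tree (Theorem 4). It is possible on every finite tree with rays attached, and impossible on a periodic comb with infinite teeth and on homogeneous trees.

Let us list the closest earlier results. On the line, Theorem 2 is the classical density theorem of Beurling, Kahane and Landau [2, 13]. Theorem 3 there is Pavlov's theorem [17], and our proof follows the scheme of Lyubarskii and Seip [14]. On a star, our spaces consist of entire functions that are square integrable on a system of rays; interpolation in spaces of this kind was studied by Djrbashian [7]. For spectral subspaces of the Laplacian on metric graphs, sufficient conditions for sampling and observability are given in [18, 12].

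The proof of Theorem 2 uses the $\bar\partial$ method with bounded potentials of Berndtsson and Ortega-Cerdà [1], a hyperbolic weight in the spirit of [10], and Jensen's formula as in Seip's work [20]. Density theorems for Bergman spaces on finite Riemann surfaces are in [19, 15, 22]. The surface attached to a graph is Strebel's construction [21]; for finite trees with unit edges it produces the "true trees" studied in [3].

Section 2 contains the definitions. Section 3 states the main results, and Section 4 applies them to sampling at the critical rate. The proofs are in Section 5, and open questions are in Section 6.

## 2 Definitions and some background facts

Throughout, $\Gamma$ is a connected metric graph with edge lengths in $[\ell_0,\ell_1]\subset(0,\infty)$ and degrees at most $k_0$. A semi-infinite edge, or *ray*, is included by subdividing it with vertices of degree two. We write $ds$ for length and $\|x\|$ for the norm in $L_2(\Gamma,ds)$.

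Fix a cyclic order of the edges at each vertex. A *branch* is a unit speed path $\gamma_d:\mathbf R\to\Gamma$, taken up to a time shift, that leaves each vertex by the edge following the edge of arrival. A branch is *closed* if it is periodic, with least period $L_d$, and *open* otherwise. Counting one period of each closed branch, the branches pass every edge once in each direction.

**Definition 1.** For $\Omega>0$, let $PW_\Omega$ be the set of continuous $x\in L_2(\Gamma)$ such that, for each $d$, the Fourier transform of $x\circ\gamma_d$ vanishes at frequencies $\omega<-\Omega$. For closed branches we use Fourier series.

The line has two branches, $t$ and $-t$, so $PW_\Omega$ is the usual space. The model in Section 1 has three branches, one for each pair of rays. In the language of [8], the branches are glued by time reversals.

**Definition 2.** Let $\Lambda\subset\Gamma$ be *separated*, meaning that the distances between its points are bounded below.

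- $\Lambda$ is *sampling* if $\|x\|^2\asymp\sum_\Lambda|x(\lambda)|^2$ on $PW_\Omega$.
- $\Lambda$ is *interpolating* if every element of $\ell_2(\Lambda)$ is the trace of some $x\in PW_\Omega$.
- $\Lambda$ is *complete interpolating* if it has both properties.
- $\Lambda$ is *relatively dense* if the distance to $\Lambda$ is bounded on $\Gamma$.

**The surface.** For each branch take a *sheet*: the half-plane $\{z=t+iy:\ y\ge0\}$, taken modulo $L_d$ if the branch is closed. Glue its boundary to $\Gamma$ by $\gamma_d$. The result is a Riemann surface $S\supset\Gamma$. At a vertex of degree $k$, the flat metric $|dz|$ has angle $k\pi$ and $z^{2/k}$ is a local coordinate. We say that $t+iy$ lies *over* $\gamma_d(t)$. Laplacians are understood as measures; for instance, $\Delta y=2\,ds$.

If $\Gamma$ is an infinite tree, all branches are open and $S$ is simply connected. We then fix a conformal map $w$ of $S$ onto the plane or the disc, and identify $S$ with its image. Let $\sigma=|dw|$ be Euclidean length on $\Gamma$.

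**Definition 3.** An infinite tree is *Ahlfors regular* if $S=\mathbf C$ and $\sigma(B)\le Cr$ for all discs $B$, where $r$ is the radius of $B$.

**Densities.** Put $r_0=\min(1,\ell_0)/10$. Smooth the flat metric within distance $r_0$ of each vertex, conformally, with rotational symmetry, and in a way that depends only on the degree. This gives a complete metric $g$ with distance $\operatorname{dist}$, area $dA$ and curvature $\kappa$. Each $p\in S$ has a conformal chart $\zeta_p$, with $\zeta_p(p)=0$, that maps a neighbourhood $V_p$ of flat diameter less than $r_0$ onto the unit disc. We choose the charts so that the logarithm of the density of $g$ and its gradient are bounded uniformly in $p$.

A real measure on $S$ is *admissible* if it equals $a_1\,ds+a_2\,dA$, where $a_1,a_2$ are bounded and $a_2=0$ above some height $y$. We write $\mu\sim\mu'$ if $\mu-\mu'=\Delta b$ with $b$ bounded and continuous.

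**Definition 4.** For admissible $\mu$, set
$$D^-(\mu)=\sup\{c:\ \mu+\Delta b\ge c\,ds\ \text{ for some bounded continuous } b\},\qquad D^+(\mu)=-D^-(-\mu).$$

We also apply $\sim$ and $D^\pm$ to bounded atoms on a separated set, such as $\delta_\Lambda=\sum_\Lambda\delta_\lambda$. Each atom at $p$ is then replaced by a fixed smooth radial bump of the same mass in the chart $\zeta_p$. By the mean value property, different choices give equivalent measures. Clearly, $D^-$ is superadditive.

**Proposition 1.** *Every admissible $\mu$ is equivalent to $m\,ds$ with $m$ bounded. For $a>0$, the equation $-\Delta m_a+a\,m_a\,ds=a\,m\,ds$ has a unique bounded continuous solution on $S$, and*
$$D^-(\mu)=\lim_{a\to0}\inf_\Gamma m_a,\qquad D^+(\mu)=\lim_{a\to0}\sup_\Gamma m_a .$$

Thus $D^\pm$ are the extreme averages of $\mu$ over long windows. On the line, $m_a$ is obtained by the filter $a/(a+2|\omega|)$, and $D^\pm$ are Beurling's densities.

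If $\Gamma$, its cyclic orders and $\mu$ are lifted by a covering from a compact graph, then $D^\pm(\mu)$ equals the mass per unit length on that graph. Indeed, on the compactified surface of that graph, an admissible measure of zero mass has a bounded continuous potential.

We use the following known facts.

**(F1)** In a half-plane, a function of the Smirnov class with boundary values in $L_p$ belongs to $H^p$. A univalent function without zeros is outer. For $\Phi\in H^1$ we have $\iint|\Phi|^2\,dt\,dy\le C\|\Phi\|_{H^1}^2$, with an absolute constant. See [11].

**(F2)** Let $\sigma$ be length on a closed, connected, unbounded plane set, with $\sigma(B)\le Cr$. Let $W$ satisfy
$$\int_BW\,d\sigma\int_BW^{-1}d\sigma\le Cr^2\tag{1}$$
for discs centred on the set. Then the Hardy–Littlewood operator $\mathcal M$ and the maximal Cauchy integral
$$\mathcal Ch(p)=\sup_{\varepsilon>0}\Big|\int_{|\zeta-p|>\varepsilon}\frac{h(\zeta)\,d\sigma(\zeta)}{p-\zeta}\Big|$$
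are bounded on $L_2(W\sigma)$. This is David's theorem [5, 6] combined with the weighted theory [4], which holds on spaces of homogeneous type. By the John–Nirenberg inequality, (1) holds if $\log W$ is the sum of a bounded function and a function of sufficiently small norm in $BMO(\sigma)$.

## 3 Main results

**Theorem 1.** *Let $\Gamma$ be any graph as in Section 2.*

1. *$PW_\Omega$ is closed in $L_2(\Gamma)$. A process in $PW_\Omega$ is determined by its values on any set with a limit point. If $\Gamma$ has a ray and $0<\tau<\pi/\Omega$, it is also determined by any infinite sequence of samples with step $\tau$ on that ray.*
2. *The union of the spaces $PW_\Omega$, $\Omega>0$, is dense in $L_2(\Gamma)$.*
3. *A separated set $\Lambda$ with $D^-(\delta_\Lambda)>\Omega/\pi$ is sampling.*
4. *Let $\Gamma$ be compact. Put $n=\sum_d\lfloor\Omega L_d/2\pi\rfloor$ and $\chi=\#\text{vertices}-\#\text{edges}+\#\text{branches}$. If $n>-\chi$, then $\dim PW_\Omega=n+\chi/2$.*

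For an infinite tree, define the *Nyquist measure*
$$\nu=\frac\Omega\pi\,ds-\frac14\sum_v(\deg v-2)\,\delta_v .$$

**Condition 1.** $D^-(\nu)>0$. Equivalently, $\Omega>\frac\pi4D^+\big(\sum_v(\deg v-2)\delta_v\big)$.

By Proposition 1, this holds for all sufficiently large $\Omega$.

**Theorem 2.** *Let $\Gamma$ be an infinite tree and let $\Lambda$ be separated.*

1. *If $D^-(\delta_\Lambda-\nu)>0$, then $\Lambda$ is sampling. If $D^+(\delta_\Lambda-\nu)<0$, then $\Lambda$ is interpolating.*
2. *Assume Condition 1. If $\Lambda$ is sampling, then $D^-(\delta_\Lambda-\nu)\ge0$. If $\Lambda$ is interpolating, then $D^+(\delta_\Lambda-\nu)\le0$.*

Under Condition 1, complete interpolating sets therefore have exactly the critical density. Density alone cannot identify them, even on the line. The next theorem does.

**Theorem 3.** *Let $\Gamma$ be an infinite tree and assume Condition 1. A separated set $\Lambda$ is complete interpolating if and only if $S=\mathbf C$, $\Lambda$ is relatively dense, and $\Lambda$ is the zero set of an entire function $F(w)$ with simple zeros such that:*

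*(a) $e^{i\Omega z}F$ is outer in every sheet;*

*(b) for all discs $B$ of radius $r$, with $F'=dF/dw$,*
$$\iint_{B\cap\{y<2\}}|F|^2\,dt\,dy\ \sum_{\lambda\in\Lambda\cap B}\frac1{|F'(\lambda)|^2}\le Cr^2.\tag{2}$$

*In this case every $x\in PW_\Omega$ has the expansion*
$$x(w)=\sum_{\lambda\in\Lambda}x(\lambda)\frac{F(w)}{F'(\lambda)(w-\lambda)},\tag{3}$$
*which converges unconditionally in $L_2(\Gamma)$ and uniformly on $\Gamma$.*

## 4 Applications: sampling theorem at the critical rate

**Theorem 4.** *For an infinite tree, the following are equivalent.*

1. *The tree is Ahlfors regular.*
2. *$PW_\Omega$ has a complete interpolating set for all sufficiently large $\Omega$.*
3. *$PW_\Omega$ has a complete interpolating set for some $\Omega$ satisfying Condition 1.*

*In statement 2, the samples on each edge can be taken equidistant with step $\tau=\pi/\Omega$, except within distance $2k_0\tau$ of its ends.*

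**Example 1.** For one past and two futures, $z=\pm w^{3/2}$. Take $\Omega=\pi$ and $F(w)=\cos(\pi w^{3/2})$. Condition (a) is clear, and (b) follows from Lemma 4 below, with $W\asymp(1+|w|)^{1/2}$. So the points at distances $\frac12,\frac32,\dots$ from the vertex form a complete interpolating set. (The sufficiency part of Theorem 3 does not use Condition 1.)

**Example 2.** A finite tree with $n\ge1$ rays attached is Ahlfors regular. Its flat metric is complete and has finitely many cone points, so $S=\mathbf C$ and $(dz/dw)^2$ is rational [16, §9]. Counting zeros and poles at the vertices gives $(dz/dw)^2\sim cw^{n-2}$ at infinity. Hence the rays are asymptotically radial [21, §7].

**Example 3.** A line with rays attached on one side at the integers is not Ahlfors regular. If $S=\mathbf C$, its shift acts as a translation, so a disc of large radius $r$ contains length at least $cr^2$. A homogeneous tree of degree $k\ge3$ with unit edges is not Ahlfors regular either. A nonabelian free group acts faithfully on its surface, which must therefore be the disc.

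**Example 4.** On that homogeneous tree, put $n$ samples on each edge, at the points $(j-\frac12)/n$. The configuration is lifted from the graph with two vertices and $k$ edges. By Theorem 2, it is sampling if
$$\frac\Omega\pi<n+\frac{k-2}{2k},$$
and it is not sampling under the opposite strict inequality. Thus stable recovery is possible below the rate $\Omega/\pi$.

**Example 5.** Let $\Gamma$ be any graph whose edge lengths are multiples of $\tau$. Divide the edges into pieces of length $\tau$ and sample at their midpoints. With time measured from a vertex, the potential $\log|\cos(\pi z/\tau)|-\pi y/\tau$ shows that $\delta_\Lambda\sim ds/\tau$. So these samples are stable whenever $\tau<\pi/\Omega$.

## 5 Proofs

Unless stated otherwise, constants may depend on $\Gamma$, $\Omega$ and $\Lambda$. In each chart, an admissible measure has a continuous logarithmic potential, with a uniform bound. Hence Harnack's inequality holds, up to an additive constant, for nonnegative functions with admissible Laplacian.

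*Proof of Proposition 1.* Near each vertex, cut off the local potential of the area part of $\mu$. This replaces that part by an equivalent measure with bounded density with respect to $dt\,dy$, supported at bounded height. Its Green potential in each sheet is $O(\min(y,1))$. So it can be swept onto $\Gamma$ by a bounded potential, and the swept density is bounded. This gives $m$.

We need a maximum principle: *if $q$ is bounded and continuous and $\Delta q\ge aq\,ds$, then $q\le0$.* Suppose $M=\sup q>0$. Since $q$ is bounded and subharmonic in the sheets, $M=\sup_\Gamma q$. For $\xi\in\Gamma$, let $P$ be the Green potential of $ds$ in $V_\xi$, so that $P\le C$ and $P(\xi)\ge c$. With $t=a/(1+aC)$, the function $h=M(1-tP)$ satisfies $\Delta h\le ah\,ds$. Thus $q-h$ is subharmonic where it is positive, and $q\le h$ in $V_\xi$. Hence $q\le M(1-tc)$ on $\Gamma$, a contradiction.

This gives uniqueness of $m_a$. For existence, solve with zero boundary values on an exhaustion of $S$. The solutions are bounded by $\sup|m|$ and locally equicontinuous, so a subsequence converges.

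Since $m\,ds+\Delta(m_a/a)=m_a\,ds$, we have $\inf_\Gamma m_a\le D^-(\mu)$. Conversely, let $m\,ds+\Delta b\ge c\,ds$. The maximum principle for $q=c+ab-a\sup|b|-m_a$ gives $m_a\ge c-2a\sup|b|$. The formula for $D^+$ follows by changing sign. $\square$

**Lemma 1.** *Each $x\in PW_\Omega$ extends holomorphically to $S$, and for $\varepsilon>0$,*
$$\int|x|^2e^{-2(\Omega+\varepsilon)y}dA\le C_\varepsilon\|x\|^2 .$$
*Every holomorphic $x$ satisfies $\sum_e\sup_e|x|^2\le C\int_{y<1}|x|^2dA$, where the sum is over the edges. If $\int|x|^2e^{-2\Omega y}dA<\infty$, then $x\in PW_\Omega$.*

*Proof.* By the Paley–Wiener theorem, the gap condition means that $e^{i\Omega z}x$ is in $H^2$ of each sheet, with the evident analogue on a cylinder. These extensions are continuous up to $\Gamma$. They join across the edges by Morera's theorem, and the vertices are removable singularities.

The first inequality follows from Plancherel's theorem, using the maximum principle near the vertices. The second is the mean value inequality. Under the last hypothesis, the mean value inequality also bounds the $L_2$ norms of $e^{i\Omega z}x$ on horizontal lines uniformly, which gives the last claim. $\square$

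**Line bundles.** Let $E$ be a holomorphic line bundle on $S$ with a continuous Hermitian norm. Its curvature is $\Theta_E=-\frac1{2\pi}\Delta\log|\mathbf e|$, where $\mathbf e$ is a local holomorphic frame. We call $E$ *admissible* if $\Theta_E$ is admissible and vanishes on $\{y>1\}$. Then each chart has a frame with $|\mathbf e|\asymp1$, so the mean value inequality holds uniformly for holomorphic sections.

We write $\|u\|_E$ for the norm in $L_2(dA)$. For $u=a\mathbf e$, the measure $|\bar\partial u|^2dA$ is $|a_{\bar\zeta}|^2|\mathbf e|^2$ times Lebesgue measure in $\zeta$. Put
$$\mu_E=\Theta_E+\frac{\kappa\,dA}{4\pi}.$$
We use four constructions.

- $L$ is the trivial bundle with norm $|x|e^{-\Omega y}$. Here $\Theta_L=\frac\Omega\pi ds$. The integral of $\kappa$ near $v$ is $\pi(2-\deg v)$, so $\mu_L\sim\nu$ on a tree.
- $L_\Lambda$ is the bundle whose holomorphic sections are the functions vanishing on $\Lambda$, with norm $|x|e^{-\Omega y-\eta}$. Here $\eta$ is the sum of the compactly supported potentials of $2\pi(\delta_\lambda-\text{bump})$, so $\eta=\log\min(1,\operatorname{dist}(\cdot,\Lambda))+O(1)$. We have $\Theta_{L_\Lambda}\sim\Theta_L-\delta_\Lambda$.
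- $E^\varepsilon$ is $E$ with the norm multiplied by $e^{-\varepsilon y}$. This adds $\frac\varepsilon\pi ds$ to the curvature.
- $E'=K\otimes E^*$, where $K$ is the canonical bundle with the norm given by $g$. We have $\mu_{E'}=-\mu_E$ and $E''=E$.

For an infinite tree, put $\rho=|dw|_g$. Koebe's theorems in the charts give
$$|\nabla\log\rho|\le C,\qquad c\,\rho(p)\min(1,\operatorname{dist}(p,q))\le|w(p)-w(q)|\le C(T)\,\rho(p)\operatorname{dist}(p,q),\tag{4}$$
where the last inequality holds for $\operatorname{dist}(p,q)\le T$.

**Lemma 2.** *Let $E$ be admissible. Suppose that either (a) $D^+(\Theta_E)<0$, or (b) $\Gamma$ is an infinite tree and $D^+(\mu_E)<0$. Then, for $\varepsilon>0$ and all smooth sections with $u,\bar\partial u\in L_2$,*
$$\|e^{-\varepsilon y}u\|_E\le C_\varepsilon\|\bar\partial u\|_E.\tag{5}$$
*Consequently, for an $E'$-valued $(0,1)$-form $h$ with $e^{\varepsilon y}h\in L_2$, the equation $\bar\partial u=h$ has a solution with $\|u\|_{E'}\le C_\varepsilon\|e^{\varepsilon y}h\|_{E'}$.*

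*Proof.* The consequence follows from (5) by the Hahn–Banach theorem. To prove (5), we may take $\varepsilon$ small and, since $g$ is complete, $u$ compactly supported.

For a smooth norm, let $\nabla'$ be the $(1,0)$ part of the Chern connection. Integration by parts and differentiation of $|u|^2$ give
$$\|\bar\partial u\|^2=\|\nabla'u\|^2-\pi\int|u|^2d\Theta_E,\qquad \big|\nabla|u|\big|\le|\bar\partial u|+|\nabla'u|.\tag{6}$$
In particular,
$$-\pi\int|u|^2d\Theta_E\le\|\bar\partial u\|^2.\tag{7}$$

Now let $u$ be supported in a domain $U$ with a conformal map $\psi$ onto the unit disc. Put
$$R_U=\frac{1-|\psi|^2}{|d\psi|_g},\qquad X^2=\int|\bar\partial u|^2R_U\,dA,\qquad Z^2=\int|u|^2R_U^{-1}dA.$$
Apply (6) to the norm $|u|R_U^{1/2}$, and denote the norm of the corresponding $\nabla'u$ by $Y$. Since $\Delta\log R_U=-(4R_U^{-2}+\kappa)dA$, we get
$$X^2=Y^2-Z^2-\pi\int|u|^2R_U\,d\mu_E .$$
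Hardy's inequality in the disc is $\int\varphi^2(1-|\psi|^2)^{-2}\le\int|\nabla\varphi|^2$. For $\varphi=|u|R_U^{1/2}$ it gives $Z\le X+Y$, and hence $Z^2-Y^2\le2XZ$. Therefore
$$-\pi\int|u|^2R_U\,d\mu_E\le X^2+2XZ.\tag{8}$$
By mollification, (7) and (8) hold for continuous norms whose curvature is a measure.

Apply (7) to $\theta(y)u$, where $\theta=0$ for $y\le3/2$ and $\theta=1$ for $y\ge2$, with the squared norm multiplied by $\exp(e^{-2\varepsilon y})$. Since $E$ is flat on $\{y>1\}$, this gives
$$\|e^{-\varepsilon y}u\|^2\le C_\varepsilon\Big(\int_{y<2}|u|^2dA+\|\bar\partial u\|^2\Big).\tag{9}$$

Let $\mu=\Theta_E$ in case (a), and $\mu=\mu_E$ in case (b). For small $\varepsilon,c>0$, Proposition 1 gives $D^+(\mu+\frac\varepsilon\pi ds+c1_{y<2}dA)<0$. So $E^\varepsilon$ has an equivalent norm $|\cdot|_*$ for which the corresponding measure is at most $-c1_{y<2}dA$. In case (a), inequality (7) for this norm and (9) prove (5).

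In case (b), choose a root and an integer $N$. For a residue $j$ modulo $N$, cut $S$ along the vertical lines over the midpoints of all edges whose generation is congruent to $j$. Each piece $U$ is simply connected and lies over a subtree with at most $C(N)$ vertices. Every point of $U$ is within distance $C(N)$ of a cut, as one sees by moving horizontally.

Let $\Sigma_j$ be the $2r_0$-neighbourhood of the cuts. The sets $\Sigma_j$ are disjoint, so we can choose $j$ with $\int_{\Sigma_j}|u|_*^2dA\le\|u\|_*^2/N$. Take cutoffs $\theta_U$ with bounded gradients that vanish within $r_0$ of the cuts and equal one on $U\setminus\Sigma_j$.

By Schwarz's lemma, $R_U\ge c$ on the support of $\theta_U$. By Koebe's theorem and (4), $R_U\le C$ on $U\cap\Sigma_j$ and $R_U\le C(N)$ on $U$. Here $c$ and $C$ do not depend on $N$. For the sections $\theta_Uu$ and the norm $|\cdot|_*$, it follows that
$$\sum_UX^2\le\frac CN\|u\|_*^2+C(N)\|\bar\partial u\|^2,\qquad\sum_UZ^2\le C\|u\|_*^2 .$$
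Summing (8) over $U$ and using the Cauchy–Schwarz inequality, we obtain
$$\int_{y<2}|u|^2dA\le CN^{-1/2}\|u\|_*^2+C(N)\|\bar\partial u\|^2 .$$
For large $N$, this and (9) prove (5). $\square$

Below, $\theta_\lambda$ are cutoffs with disjoint supports in the charts $V_\lambda$ and with bounded gradients. They equal one on discs of a fixed radius around the points $\lambda$.

*Proof of Theorem 1.* Statement 1. By Lemma 1, convergence in $L_2(\Gamma)$ implies uniform convergence on $\Gamma$, so $PW_\Omega$ is closed. The next claim is the identity theorem on $S$. The two quadrants over a ray form a half-plane in which $|x|\le C_\varepsilon e^{(\Omega+\varepsilon)|\operatorname{Im}z|}$, so the last claim follows from Carlson's theorem.

Statement 2. In this step the constants do not depend on $\Omega$. Lemma 2(a) applies to $L'$ for some $\Omega=\Omega_0$. The curvature of $L'$ decreases with $\Omega$, so the same proof gives the same constant for all $\Omega\ge\Omega_0$.

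It suffices to approximate a smooth $\varphi$ with compact support inside an edge $(0,\ell)$. Let $\varphi_\Omega$ be the entire function obtained by truncating its Fourier transform to $[-\Omega/2,\Omega/2]$. Let $M$ be arbitrary. On the real line, $\varphi_\Omega-\varphi$ and its derivatives are $O(\Omega^{-M})$. By Taylor's formula, for $t\notin\operatorname{supp}\varphi$ and $|y|\le1$,
$$|\varphi_\Omega(t+iy)|\le C_M\big(\Omega^{-M}+|y|^Me^{\Omega|y|/2}\big).$$
Also $|\varphi_\Omega|\le Ce^{\Omega|y|/2}$ everywhere. Thus $|\varphi_\Omega|e^{-\Omega|y|}=O(\Omega^{-M})$ in the rectangle $Q=(0,\ell)\times(-1,1)\subset S$, outside the set $Q_0=\operatorname{supp}\varphi\times[-\frac12,\frac12]$.

Take $\theta\in C_c^\infty(Q)$ equal to one near $Q_0$. Solve $\bar\partial u=\varphi_\Omega\bar\partial\theta$ with $\|u\|_L=O(\Omega^{-M})$. Then $x=\theta\varphi_\Omega-u$ belongs to $PW_\Omega$. The holomorphic functions $x-\varphi_\Omega$ on $Q$, and $x$ off $\operatorname{supp}\theta$, have $L$-norms $O(\Omega^{-M})$. On chart discs of radius $\Omega^{-2}$ centred on $\Gamma$, the quantity $\Omega y$ is bounded. The mean value inequality on these discs gives $\|x-\varphi\|=O(\Omega^{2-M})$.

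Statement 3. For small $\varepsilon$, Lemma 2(a) applies to $E=L_\Lambda^\varepsilon$. If $x\in PW_\Omega$, then $u=x-\sum x(\lambda)\theta_\lambda$ is a smooth $L_2$ section of $E$, and $\|\bar\partial u\|_E^2\le C\sum|x(\lambda)|^2$. By (5), $\int_{y<1}|x|^2dA\le C\sum|x(\lambda)|^2$. Lemma 1 now gives both sampling inequalities.

Statement 4. Add one point at the end of each cylinder. This gives a compact surface with Euler characteristic $\chi$. On it, $PW_\Omega$ is the space of meromorphic functions with poles only at the added points, of orders at most $\lfloor\Omega L_d/2\pi\rfloor$. The claim is the Riemann–Roch theorem. $\square$

**Lemma 3.** *Let $\Gamma$ be an infinite tree.*

1. *Let $E$ be admissible. Suppose every edge contains a point $\xi$ for which $E$ has a meromorphic section $u$ whose only pole is a simple pole at $\xi$, with $|\zeta_\xi u|(\xi)\ge c$ and $\int_{S\setminus V_\xi}|u|^2dA\le C$, uniformly over the edges. Then $D^-(\mu_E)\ge0$.*
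2. *A separated set with $D^-(\delta_\Lambda)>0$ is relatively dense.*

*Proof.* Given $\xi\in\Gamma$ and a large $N$, remove the midpoints of the edges that are $N$ steps from the edge of $\xi$. Let $U$ be the set of points with $y<N$ over the component containing $\xi$. This is a simply connected polygon with right angles. Map it onto the unit disc by $\psi$, with $\psi(\xi)=0$, and put
$$G=-\frac1{2\pi}\log|\psi|,\qquad R=\frac1{|d\psi|_g(\xi)},\qquad I=\int_UG\,ds.$$
We claim that, uniformly in $\xi$, for each $T$ and all sufficiently large $N$,
$$I\ge c\sqrt N,\qquad \log R\le\frac{2\pi I}T+C(T).\tag{10}$$
By Koebe's theorem, $|\psi|\le C(T)/R$ on a path of length $T$ in $\Gamma$ starting at $\xi$. This gives the second inequality.

For the first, let $G_1\le G$ and $\omega$ be the Green function and the harmonic measure of $U\cap\{y<H\}$ at $\xi$. Green's formula for $y^2$ gives $2\iint G_1\,dt\,dy\le H^2$. Interpolate the combinatorial distance from the edge of $\xi$ smoothly along the edges, keeping it constant near the vertices, and extend it to $S$ independently of $y$. Its Laplacian is at most $C\,dt\,dy$. By Green's formula, the vertical sides have harmonic measure at most $CH^2/N$. For $H=c\sqrt N$ this is at most $1/2$. Then $2I\ge\int y\,d\omega\ge H/2$, which proves (10).

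If $D^-(\delta_\Lambda)>0$, the integral of $G$ against the smoothed measure $\delta_\Lambda$ is at least $cI-C$. This is positive for a large $N$ independent of $\xi$, which proves statement 2.

For statement 1, put $\Phi=\log(|\psi u|^2/|d\psi|_g)$. Then $\Delta\Phi\ge-4\pi\mu_E$ and $\Phi(\xi)\ge-\log R-C$. On $\partial U$, the function $\Phi$ has only finitely many logarithmic singularities. The Riesz formula and Jensen's inequality give
$$\Phi(\xi)\le\log\Big(\frac1{2\pi}\int_{\partial U}|u|^2|dz|\Big)+4\pi\int G\,d\mu_E .$$
By the mean value inequality, the boundary integral is bounded independently of $N$. Write $\mu_E\sim m\,ds$. Since $|\int G\,\Delta b|\le2\sup|b|$, we obtain from (10) that
$$\int Gm\,ds\ge-\frac I{2T}-C(T).\tag{11}$$

Let $i_a=\inf_\Gamma m_a$ and $q=m_a-i_a$. Then $q\ge0$ on $S$ and $|\Delta q|\le Ca\,ds$. Choose $\xi$ as in the hypothesis, on an edge containing a point where $q\le a$. By Harnack's inequality, $q(\xi)\le Ca$ and $q\le C(N)a$ on $U$. Green's formula gives
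$$Ca\ge q(\xi)\ge a\int G\,(m-m_a)\,ds.$$
Together with (10) and (11), this yields
$$i_a\ge-C(N)a-\frac1{2T}-\frac{C(T)}{\sqrt N}.$$
Let $a\to0$, then $N\to\infty$, then $T\to\infty$. $\square$

*Proof of Theorem 2.* Statement 1. The sampling claim is proved as statement 3 of Theorem 1, with Lemma 2(b) in place of Lemma 2(a). If $D^+(\delta_\Lambda-\nu)<0$, then Lemma 2(b) applies to $(L_\Lambda)'$. Given $a\in\ell_2(\Lambda)$, solve $\bar\partial u=\sum a_\lambda\bar\partial\theta_\lambda$ in $L_\Lambda$. Then $\sum a_\lambda\theta_\lambda-u$ belongs to $PW_\Omega$ and interpolates $a$.

Statement 2. By Condition 1 and Lemma 2(b), we can solve $\bar\partial$ equations in $L$. In each edge choose a point $\xi$ at a distance from $\Lambda$ that is bounded below. Take cutoffs as above for the set $\Lambda\cup\{\xi\}$.

Suppose $\Lambda$ is interpolating. Solve $\bar\partial u=\bar\partial\theta_\xi/\zeta_\xi$ with $\|u\|_L\le C$. The meromorphic function $\theta_\xi/\zeta_\xi-u$ has a trace on $\Lambda$ of bounded $\ell_2$ norm. Subtract an interpolant of this trace; by the open mapping theorem, it can be chosen with bounded norm. The result satisfies the hypothesis of Lemma 3 for $E=L_\Lambda^\varepsilon$. Thus $D^+(\delta_\Lambda-\nu)\le\varepsilon/\pi$ for every $\varepsilon>0$.

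Suppose $\Lambda$ is sampling. Then $x(\xi)=\sum c_\lambda x(\lambda)$ on $PW_\Omega$, with $\sum|c_\lambda|^2\le C$. Put
$$\alpha=\theta_\xi\frac{d\zeta_\xi}{\zeta_\xi}-\sum c_\lambda\theta_\lambda\frac{d\zeta_\lambda}{\zeta_\lambda},$$
and let $\omega$ be the smooth form equal to $d\alpha$ off the poles. It has bounded $L_2$ norm and is supported in $\{y<1\}$. By the residue formula and Lemma 1, $\int x\,\omega=0$ for all holomorphic $x$ with $\|x\|_L<\infty$.

Hence the functional $h\mapsto\int u\,\omega$, where $\bar\partial u=h$ and $\|u\|_L<\infty$, is well defined. By Lemma 2, it is bounded by $C_\varepsilon\|e^{\varepsilon y}h\|_L$. So it equals $\int h\wedge\beta$ for a $(1,0)$-form $\beta$ with $\|e^{-\varepsilon y}\beta\|_{L'}\le C_\varepsilon$. Testing with compactly supported $u$ gives $d\beta=-\omega$.

Thus $\alpha+\beta$ is a meromorphic differential with at most simple poles on $\Lambda\cup\{\xi\}$ and with residue one at $\xi$. It satisfies the hypothesis of Lemma 3 for $E=((L_\Lambda)')^\varepsilon$; near $\Lambda$, its norm is controlled by the maximum principle. Hence $D^-(\delta_\Lambda-\nu)\ge-\varepsilon/\pi$ for every $\varepsilon>0$. $\square$

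**Geometry in the plane.** Let $\Gamma$ be an infinite tree with $S=\mathbf C$. Two edges are *adjacent* if they share a vertex; in particular, an edge is adjacent to itself. A subscript $e$ denotes the value at the midpoint of $e$. A disc of radius $r$ centred at $p\in\Gamma$ is *small* if $r<c_0\rho(p)$, for a fixed small $c_0$, and *large* otherwise. The following are consequences of (4).

- The function $\rho$ is Lipschitz in $w$, and $\sigma(e)\asymp\rho_e$.
- Non-adjacent edges $e,e'$ are at Euclidean distance at least $c\max(\rho_e,\rho_{e'})$.
- A small disc $B$ lies in one chart, and $\sigma(B)\le Cr$.
- For a large disc $B$, the points within $g$-distance $T$ of $B$ lie in the concentric disc $C(T)B$.

**Lemma 4.** *Let $S=\mathbf C$, and let $F$ be entire, with simple zeros forming a separated, relatively dense set $\Lambda\subset\Gamma$. Let $f>0$ be the pointwise norm of $F$ as a section of $L_\Lambda$, and put $W=f^2/\rho$.*

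1. *If (2) holds, then $f\asymp f_e$ on each edge $e$, inequality (1) holds, and the tree is Ahlfors regular.*
2. *If (1) holds and $f\asymp f_e$ on the part of $\{y\le2\}$ over each edge $e$, then (2) holds.*

*Proof.* Note that $f(\lambda)\asymp\rho(\lambda)|F'(\lambda)|$.

Assume (2), and apply it to a disc of radius $C(T)\rho(\lambda)$ around $\lambda$. The mean value inequality gives $f\le C(T)f(\lambda)$ at the points with $y\le3/2$ within distance $T$ of $\lambda$. Since $\Delta\log f$ is admissible, Harnack's inequality gives the reverse bound along $\Gamma$. By relative density, $f\asymp f_e$ on each edge.

For a large disc $B$, summing over the edges that meet it gives
$$\int_BW\,d\sigma\le C\sum f_e^2\le C\iint_{CB\cap\{y<2\}}|F|^2dt\,dy,$$
$$\int_B\frac{d\sigma}W\le C\sum\frac{\rho_e^2}{f_e^2}\le C\sum_{\lambda\in CB}|F'(\lambda)|^{-2}.$$
On a small disc, $W$ is constant up to bounded factors. So (1) holds, and the Cauchy–Schwarz inequality gives $\sigma(B)\le Cr$.

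For statement 2, it suffices to consider discs centred at some $\lambda$. For a large disc, the two factors in (2) are at most $C\int_{CB}W\,d\sigma$ and $C\int_{CB}W^{-1}d\sigma$. On a small disc we have $|F|\le Cf(\lambda)r/\rho(\lambda)$, while the sum in (2) is at most $C\rho(\lambda)^2/f(\lambda)^2$. $\square$

Under (1), the operator
$$\mathcal Qh(p)=\int\frac{\rho(\zeta)\,h(\zeta)}{(|p-\zeta|+\rho(\zeta))^2}\,d\sigma(\zeta)$$
is also bounded on $L_2(W\sigma)$. Indeed, its adjoint is dominated by $\mathcal M$, and $W^{-1}$ satisfies (1).

*Proof of Theorem 3: necessity.* By Theorem 2 and Condition 1, $D^-(\delta_\Lambda)>0$. So $\Lambda$ is relatively dense by Lemma 3. Let $x_\lambda\in PW_\Omega$ equal one at $\lambda$ and zero on the rest of $\Lambda$. Fix $\lambda_0\in\Lambda$ and put $F=(w-\lambda_0)x_{\lambda_0}$. If $S$ were the disc, then $F$ would be a nonzero element of $PW_\Omega$ vanishing on $\Lambda$. Hence $S=\mathbf C$.

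If $F(q)=0$ and $q\ne\lambda_0$, then
$$\frac F{w-q}=x_{\lambda_0}+(q-\lambda_0)\frac{x_{\lambda_0}}{w-q}$$
belongs to $PW_\Omega$, so it cannot vanish on all of $\Lambda$. Therefore the zeros of $F$ are simple and form the set $\Lambda$, and $x_\lambda=F/(F'(\lambda)(w-\lambda))$. The operator $Pa=\sum a_\lambda x_\lambda$ is an isomorphism of $\ell_2(\Lambda)$ onto $PW_\Omega$. With Lemma 1, this gives (3).

Let $B$ have centre $w_0$ and radius $r$, and let $a$ be supported in $B$. Then
$$(w-w_0)Pa-P\big((\lambda-w_0)a_\lambda\big)=F\sum\frac{a_\lambda}{F'(\lambda)}.$$
The left side has norm at most $Cr\|a\|_{\ell_2}$ in $L_2(B\cap\{y<2\},dt\,dy)$. Maximizing over $a$ gives (2).

Now fix a sheet. The $H^2$ function $e^{i\Omega z}x_{\lambda_0}$ has no interior zeros. It is continuous up to the boundary, and its boundary zeros are isolated and of power order. So its inner factor is $e^{i\beta z}$ for some $\beta\ge0$. By (F1), all $e^{i\Omega z}x_\lambda$ have this same inner factor. If $\beta>0$, then the $L$-norm over this sheet of any $x\in PW_\Omega$ is at most $C\|x\|$.

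To exclude this, take $\delta>0$ and put $u_0=\theta(y)e^{i(\delta-\Omega)z}/(z+i)$ on the sheet, and $u_0=0$ elsewhere. Here $\theta=0$ for $y\le1$ and $\theta=1$ for $y\ge2$. By Lemma 2, there is $u$ with $\bar\partial u=\bar\partial u_0$ and $\|u\|_L\le C$, uniformly in $\delta$. Then $x=u_0-u$ belongs to $PW_\Omega$, and $\|x\|\le C$ by Lemma 1. But $\|u_0\|_L\to\infty$ as $\delta\to0$. Hence $\beta=0$, which proves (a).

*Sufficiency.* By Lemma 4, fact (F2) applies. Let $a$ be finitely supported, and put
$$c_\lambda=\frac{a_\lambda}{F'(\lambda)},\qquad x=F\sum\frac{c_\lambda}{w-\lambda}.$$
Assign each $\lambda$ to one edge containing it. On an edge $e$, put $h=\sigma(e)^{-1}\sum_{\lambda\in e}c_\lambda$ and $h_1=\sigma(e)^{-1}\sum_{\lambda\in e}|c_\lambda|$. Then $\int h_1^2W\,d\sigma\le C\|a\|_{\ell_2}^2$.

Let $p,p'$ lie on an edge $e_0$. If $\lambda$ is on an adjacent edge, then $|F(p)/(p-\lambda)|\le Cf_{e_0}/\rho_{e_0}$. If $\lambda,\zeta$ are on a non-adjacent edge $e$, then
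$$\Big|\frac1{p-\lambda}-\frac1{p'-\zeta}\Big|\le C\frac{\rho_e+\rho_{e_0}}{|p'-\zeta|^2}.$$
The Cauchy integral of $h$ over the non-adjacent edges differs from the one truncated at radius $c\rho_{e_0}$ by at most $C\mathcal Mh_1(p')$. Therefore
$$|x(p)|\le Cf_{e_0}\,(\mathcal Ch+\mathcal Mh_1+\mathcal Qh_1)(p').$$
Square this, average over $p'\in e_0$ with respect to $\sigma$, and sum over $e_0$. We get $\|x\|\le C\|a\|_{\ell_2}$. By (a) and (F1), $x\in PW_\Omega$. Passing to the limit shows that $\Lambda$ is interpolating.

By the open mapping theorem, it remains to show that any $x\in PW_\Omega$ vanishing on $\Lambda$ is zero. The function $H=x/F$ is entire, and $\int|H|^2W\,d\sigma<\infty$ by Lemma 1 and the maximum principle near $\Lambda$. Applying $\mathcal M$ to the indicator of an edge shows that $\int W^{-1}(1+|w|)^{-2}d\sigma<\infty$. Hence, for a fixed $q\notin\Gamma$,
$$\int\frac{|H|}{|w-q|}\,d\sigma<\infty.$$

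In sheet $d$, put
$$\Phi_d=b_d\,\frac H{w-q}\,\frac{dw}{dz},$$
where $b_d$ is the Blaschke factor at $q$ if the sheet contains $q$, and $b_d=1$ otherwise. By (a), $H$ is in the Smirnov class of the sheet. So is $dw/dz$: it grows at most polynomially on $\{y\ge1\}$ by Koebe's theorem, and then (4) shows that $(z+i)^{-M}dw/dz\in H^1$ for large $M$.

Thus $\Phi_d\in H^1$ and $\sum_d\|\Phi_d\|_{H^1}<\infty$. By (F1), $\sum_d\iint|\Phi_d|^2dt\,dy<\infty$. This says that $H/w$ is square integrable near infinity with respect to plane area. The only entire function with this property is zero. $\square$

*Proof of Theorem 4.* Clearly, statement 2 implies statement 3. By Theorem 3 and Lemma 4, statement 3 implies statement 1. Assume statement 1, and let $\tau=\pi/\Omega$ satisfy $4k_0\tau\le\ell_0$. In this proof, constants denoted by $C$ do not depend on $\Omega$.

*Choice of the samples.* We need numbers $j(e,v)$, one for each end $v$ of each edge $e$, such that
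$$\sum_{e\ni v}j(e,v)=\frac{\deg v-2}4,\qquad j(e,v)+j(e,v')\equiv\frac{\ell}\tau\pmod1,$$
where $e=vv'$ has length $\ell$. Consider first all these equations modulo one. The equations involving a finite subtree are solvable: choose an edge leaving the subtree, and solve successively towards that edge. By compactness of a product of circles, the whole system is solvable modulo one. At each vertex, lift the values to real numbers that satisfy the first equation exactly, with $|j|\le k_0$.

Identify $e=vv'$ with $[0,\ell]$. Let $\beta$ be the continuous function with $\beta(0)=j(e,v)$ and $\beta(\ell)=-j(e,v')$ that is linear within $2k_0\tau$ of each end and zero elsewhere. The function
$$\phi(t)=t/\tau+\beta(t)-\beta(0)$$
increases from zero to an integer, with slope between $1/(2\tau)$ and $3/(2\tau)$. Put $\Lambda\cap e=\phi^{-1}(\mathbf Z+\frac12)$. This set is separated, relatively dense, and equidistant where required.

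Let $J(t)=\beta(0)+\#(\Lambda\cap[0,t])-t/\tau$. Then $|J|\le k_0+1$. Where $\beta=0$, the function $J$ is a sawtooth with period $\tau$ and mean zero. Hence $|\int_0^tJ\,dt|\le C\tau$.

Write $\zeta=w(t)$. The parts of $e$ within $\delta$ of its ends have Euclidean length $o(\rho_e)$ as $\delta\to0$, uniformly in $e$. On the rest of $e$, the size and the variation of $d\zeta/dt$ are at most $C(\delta)\rho_e$. Integration by parts therefore gives
$$\Big|\int_0^tJ\,d\zeta\Big|\le\varepsilon\rho_e,\tag{12}$$
where $\varepsilon$ does not depend on $e$ or $t$ and tends to zero as $\Omega\to\infty$.

*The generating function.* Put $g_e(w)=\int_e J\,d\zeta/(w-\zeta)$. Integration by parts shows that $\operatorname{Re}g_e$ is the logarithmic potential of the measure
$$(\delta_\Lambda-ds/\tau)|_e+j(e,v)\delta_v+j(e,v')\delta_{v'},$$
with the atoms left unsmoothed. These measures have mass zero, and their sum is $\delta_\Lambda-\nu$. Fix $q\notin\Gamma$. By Ahlfors regularity, the series
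$$\Psi(w)=\sum_e\operatorname{Re}\big(g_e(w)-g_e(q)\big)$$
converges, and $\Delta\Psi=2\pi(\delta_\Lambda-\nu)$. On the other hand, $\Delta\big(\Omega y+\frac12\log|dw/dz|\big)=2\pi\nu$. So there is an entire $F$, with simple zeros exactly on $\Lambda$, such that
$$\log|F|=\Psi+\Omega y+\tfrac12\log|dw/dz|.$$

Let $f$ and $W$ be as in Lemma 4. For $p$ over an edge $e_0$ with $y(p)\le2$, define $\Psi_1(p)$ by omitting from $\Psi(p)$ the terms $\operatorname{Re}g_e(p)$ with $e$ adjacent to $e_0$. In these boundedly many terms, the zero mass and (4) allow us to replace $\log|p-\zeta|$ by $\log\min(1,\operatorname{dist}(p,\zeta))$, with a bounded error. Their singularities cancel those of $-\eta+\frac12\log(|dw/dz|/\rho)$. Thus
$$\tfrac12\log W=\Psi_1+O_\Omega(1).\tag{13}$$

*The Muckenhoupt condition.* On $e$, put $h=\sigma(e)^{-1}\int_eJ\,d\zeta$, so that $|h|\le C\varepsilon$. Let $w$ be at Euclidean distance $d_e\ge c\rho_e$ from $e$. By (12) and integration by parts,
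$$|g_e(w)|\le\frac{C\varepsilon\rho_e}{d_e},\qquad|g_e'(w)|\le\frac{C\varepsilon\rho_e}{d_e^2},\qquad\Big|g_e(w)-\int_e\frac{h\,d\sigma}{w-\zeta}\Big|\le\frac{C\varepsilon\rho_e^2}{d_e^2}.\tag{14}$$
By Ahlfors regularity, the sum of $\rho_e/d_e^2$ over such edges with $d_e\ge r$ is at most $C/r$.

The first two bounds in (14) show that $\Psi_1$ oscillates by at most $C\varepsilon$ on a small disc, and on the part of $\{y\le2\}$ over an edge $e$. By (13), $f\asymp f_e$ on the latter set.

Let $B$ be a large disc of radius $r$. Fix a constant $K\ge2$ such that all edges adjacent to those meeting $B$ lie in $KB$. Let $\mathcal N$ be the union of the edges meeting $KB$, so that $\sigma(\mathcal N)\le Cr$. By the second bound in (14), the edges outside $\mathcal N$ contribute at most $C\varepsilon$ to the oscillation of $\Psi_1$ on $B$. By the third bound, the contribution of $\mathcal N$ on $B\cap\Gamma$ differs from a constant by at most
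$$\mathcal C(h1_{\mathcal N})+C\varepsilon+C\varepsilon\,\mathcal Q1_{\mathcal N}.$$
Since $\sigma(B)\ge r$, the unweighted $L_2$ bounds show that the mean of this expression over $B$ is at most $C\varepsilon$.

Hence $\|\Psi_1\|_{BMO(\sigma)}\le C\varepsilon$. For large $\Omega$, (13) and (F2) give (1), and Lemma 4 gives (2).

*The outer condition.* Ahlfors regularity bounds $|\nabla_w\Psi|$ by a constant divided by the Euclidean distance to $\Gamma$. By Koebe's theorem, the $z$-gradients of both $\Psi$ and $\log|dw/dz|$ are therefore $O(1/y)$ in each sheet. So $e^{i\Omega z}F$ and its reciprocal grow at most polynomially on $\{y\ge1\}$. Since $f\asymp f_e$ over each edge, the upper bound extends to the whole sheet.

As in the proof of Theorem 3, the only possible inner factor is an exponential, and the lower bound excludes it. Thus (a) holds, and Theorem 3 shows that $\Lambda$ is complete interpolating. $\square$

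## 6 Conclusions and future research

One-sided spectrum gaps on oppositely directed branches give a notion of a band-limited process that keeps both extrapolation and stable sampling on every graph considered here. On infinite trees with a sufficiently wide band, the Nyquist density depends on the vertex degrees, and the existence of a Shannon series depends on the conformal shape of the whole tree.

Several questions remain. The spaces depend on the cyclic orders, and it would be useful to have a combinatorial test for Ahlfors regularity in terms of these orders and the edge lengths. For graphs with loops, Theorem 1 gives only a sufficient sampling density. At the critical density on trees, we have not described the sets that are only sampling or only interpolating. Finally, recovery from a single arc or ray is proved here as a uniqueness statement, and its sensitivity to noise is left open.

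## References

[1] B. Berndtsson, J. Ortega-Cerdà. On interpolation and sampling in Hilbert spaces of analytic functions. *J. Reine Angew. Math.* 464 (1995), 109–128.

[2] A. Beurling. *Collected Works*, Vol. 2. Birkhäuser, 1989.

[3] C. J. Bishop. True trees are dense. *Invent. Math.* 197 (2014), 433–452.

[4] R. Coifman, C. Fefferman. Weighted norm inequalities for maximal functions and singular integrals. *Studia Math.* 51 (1974), 241–250.

[5] G. David. Opérateurs intégraux singuliers sur certaines courbes du plan complexe. *Ann. Sci. École Norm. Sup.* 17 (1984), 157–189.

[6] G. David, S. Semmes. *Analysis of and on Uniformly Rectifiable Sets*. AMS, 1993.

[7] M. M. Djrbashian. *Harmonic Analysis and Boundary Value Problems in the Complex Domain*. Birkhäuser, 1993.

[8] N. Dokuchaev. Extrapolation and sampling for processes on spatial graphs. arXiv:1908.07212.

[9] N. Dokuchaev. Spectrum degeneracy for functions on branching lines and impact on extrapolation and sampling. arXiv:1705.06181.

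[10] H. Donnelly, C. Fefferman. $L^2$-cohomology and index theorem for the Bergman metric. *Ann. of Math.* 118 (1983), 593–618.

[11] P. Duren. *Theory of $H^p$ Spaces*. Academic Press, 1970.

[12] M. Egidi, D. Mugnolo, A. Seelmann. Sturm–Liouville problems and global bounds by small control sets and applications to quantum graphs. arXiv:2304.10441.

[13] H. J. Landau. Necessary density conditions for sampling and interpolation of certain entire functions. *Acta Math.* 117 (1967), 37–52.

[14] Yu. Lyubarskii, K. Seip. Complete interpolating sequences for Paley–Wiener spaces and Muckenhoupt's $(A_p)$ condition. *Rev. Mat. Iberoamericana* 13 (1997), 361–376.

[15] J. Ortega-Cerdà. Interpolating and sampling sequences in finite Riemann surfaces. arXiv:0704.0231.

[16] R. Osserman. *A Survey of Minimal Surfaces*. Dover, 1986.

[17] B. S. Pavlov. Basicity of an exponential system and Muckenhoupt's condition. *Soviet Math. Dokl.* 20 (1979), 655–659.

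[18] I. Pesenson. Band limited functions on quantum graphs. *Proc. Amer. Math. Soc.* 133 (2005), 3647–3655.

[19] A. Schuster, D. Varolin. Interpolation and sampling for generalized Bergman spaces on finite Riemann surfaces. arXiv:math/0310174.

[20] K. Seip. Beurling type density theorems in the unit disk. *Invent. Math.* 113 (1993), 21–39.

[21] K. Strebel. *Quadratic Differentials*. Springer, 1984.

[22] D. Varolin. Bergman interpolation on finite Riemann surfaces, Parts I and II. arXiv:1411.0555, arXiv:1501.02225.
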